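\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{Minimax Regret with One-Sided Feedback in Several Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
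\maketitle

\begin{abstract}
We study online learning with actions in $[0,1]^p$, where playing $y$ reveals the loss of every action that is at least $y$ in each coordinate. A typical example is a choice of several resource budgets, since a run with generous budgets shows what all smaller budgets would have achieved. The learner sees a context in $[0,1]^d$ and competes with every Lipschitz policy. Earlier work on this feedback treats scalar actions. For $p\ge2$, even without contexts, the standard methods leave a gap between $\sqrt T$ and $T^{2/3}$.

We determine the minimax regret against adaptive adversaries up to logarithmic factors, using algorithms that run in polynomial time for fixed $d$ and $p$. For Lipschitz losses we give the rate for all $d$ and $p$. It is $\widetilde\Theta(\sqrt T)$ exactly when $d+p\le3$, and without contexts it is $\widetilde\Theta(T^{(2p-4)/(3p-5)})$ for $p\ge3$. For semi-Lipschitz losses and $p\ge2$, the rate is $\widetilde\Theta(T^{(2p-1)/(3p-1)})$ without contexts and $\widetilde\Theta(T^{(d+1)/(d+2)})$ with them. The lower bounds without contexts hold even for i.i.d.\ losses.
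\end{abstract}

\section{Introduction}

Deciding how much of a resource to commit is one of the most frequent decisions in computing and in operations. It comes with helpful feedback, because a generous choice shows what every less generous choice would have achieved. A retailer who stocks a hundred units learns the sales of each smaller stock, and an auctioneer who sets a low reserve price learns the revenue of each higher one. When the decision is a single number, this \emph{one-sided feedback} allows regret $\widetilde O(\sqrt T)$ over $T$ rounds against the best fixed choice, as full information does \citep{cggg17,zc19}.

However, such decisions often involve several numbers. A service that answers queries with a language model chooses both the number of attempts and a token limit for each attempt. After the run, it knows the outcome for fewer attempts with a shorter limit, but not for fewer attempts with a longer limit. The actions are now only partially ordered. With $p$ numbers, discretizing and applying an algorithm for feedback graphs \citep{acdk15} gives regret $\widetilde O(T^{p/(p+1)})$. Occasionally playing the most generous action \citep{cls06} gives $\widetilde O(T^{2/3})$. Neither method improves on $T^{2/3}$ for any $p\ge2$, while the lower bound inherited from full information is $\Omega(\sqrt T)$.

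Moreover, the right decision usually depends on a context, such as the features of the query. \citet{cggg17} studied how feedback governs the regret against all Lipschitz policies on $d$-dimensional contexts. They allowed vector actions under bandit and full-information feedback, but treated one-sided feedback only for $p=1$. Even there, for Lipschitz losses and $d\ge2$, they left a gap between $T^{(d-1)/d}$ and $T^{(d-1/3)/(d+2/3)}$.

This paper finds the minimax rates for vector actions. We keep the established orientation, in which playing $y\in[0,1]^p$ reveals the losses of all $z\ge y$. In the budget example, $y_i$ is the fraction of resource $i$ that is withheld.

\paragraph{Variants.}
Section~\ref{sec:var} covers two further settings. The first allows other context spaces and H\"older policies. In the second, the loss depends on a hidden vector that the action censors, as in auctions with personalized reserve prices. This extra structure restores $\widetilde O(\sqrt T)$ regret against the best fixed action for every fixed $p$.

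\subsection{Our contributions}

Table~\ref{tab} lists the rates. They follow from three results.
\begin{enumerate}
\item For Lipschitz losses we give an algorithm for all $d$ and $p$ (Theorem~\ref{thm:ub1}). Its regret is $\widetilde O(\sqrt T)$ when $d+p\le3$. For $d\le1$, its exponent is below $2/3$ for every $p$. The case $p=1$ closes the gap mentioned above.
\item For semi-Lipschitz losses and $p\ge2$ we give a second algorithm (Theorem~\ref{thm:ub2}). Up to scaling, this class contains every monotone failure indicator plus a linear price for the resources. With two resources and no contexts, the regret is $\widetilde O(T^{3/5})$.
\item We prove lower bounds that match both algorithms up to logarithmic factors (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). In particular, for Lipschitz losses and $p\ge2$, one-sided feedback is polynomially worse than full information exactly when $d+p>3$. The lower bounds use i.i.d.\ losses when $d=0$ and an adaptive adversary when $d\ge1$.
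\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Losses & Contexts & $p=1$ & $p=2$ & $p=3$ & $p\ge4$\\ \hline
Lipschitz & $d=0$ & $\frac12$ (known) & $\frac12$ & $\frac12$ & $\frac{2p-4}{3p-5}$\\
(Theorems~\ref{thm:ub1}, \ref{thm:lb1}) & $d=1$ & $\frac12$ & $\frac12$ & $\frac35$ & $\frac{2p-3}{3p-4}$\\
 & $d\ge2$ & $\frac{d-1}{d}$ & $\frac d{d+1}$ & $\frac d{d+1}$ & $\frac d{d+1}$\\ \hline
Semi-Lipschitz & $d=0$ & $\frac12$ (known) & $\frac35$ & $\frac58$ & $\frac{2p-1}{3p-1}$\\
(Theorems~\ref{thm:ub2}, \ref{thm:lb2}) & $d\ge1$ & not treated & $\frac{d+1}{d+2}$ & $\frac{d+1}{d+2}$ & $\frac{d+1}{d+2}$\\ \hline
\end{tabular}
\caption{The exponent of $T$ in the minimax regret \eqref{eq:regret}, for actions in $[0,1]^p$ and contexts in $[0,1]^d$.}
\label{tab}
\end{table}

\paragraph{Key challenges and insights.}
Nearby actions have similar Lipschitz losses, but a bandit learner cannot turn this into low variance \citep{gl16}. Here, two incomparable actions at distance $s$ both reveal the loss of their coordinatewise maximum. Each can therefore be measured against a common reference, with noise of size $s$. The grid of mesh $s$ splits into about $s^{1-p}$ totally ordered sets, and there are $s^{-d}$ distinguishable contexts at this scale. Learning scale $s$ to accuracy $\eps$ from ordinary plays thus takes $s^{3-d-p}\eps^{-2}$ rounds, which explains the threshold $d+p=3$. Alternatively, the learner can play $\zero$, which reveals everything, in an $\eps$ fraction of the rounds. This takes $s^{2-d}\eps^{-3}$ rounds. The rate is set by the scale at which the better of the two methods is slowest.

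\paragraph{Algorithm and regret upper bound proof overview.}
\begin{enumerate}
\item For Lipschitz losses, we build the action from coarse to fine, with one exponential weights distribution for each context cell and each coarser action. A distribution below a rarely chosen action receives estimates of high variance. We compensate by passing up a soft minimum of its losses in place of their mean. The variance is then averaged under the algorithm's own distribution, where the partial order controls it.
\item For semi-Lipschitz losses, the common reference may lie beyond a jump of the loss. We learn the fine scales only from plays of $\zero$, using that the increments of an optimal policy are small on average. A feedback graph algorithm learns the coarse scale.
\end{enumerate}

\paragraph{Regret lower bound proof overview.}
We place candidate actions on a hyperplane of pairwise incomparable points. Playing below the hyperplane reveals more candidates and costs more. With contexts, a Lipschitz policy can move only between neighboring candidates, so we cannot hide an independent best candidate in each context. We give every candidate a hidden sign in every context, and the adversary switches a sign off once the learner has learned much about it.

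\subsection{Related work}

\paragraph{One-sided and graph feedback.}
The closest work is \citet{cggg17}, from which we take the model and the two loss classes. Besides the bound quoted above, they obtained $\widetilde O(T^{(d+1)/(d+2)})$ for the semi-Lipschitz losses of a scalar reserve price. \citet{zc19} and \citet{hzw20} study scalar actions in stochastic environments. For finite feedback graphs with self-loops and independence number $\alpha$, regret $\widetilde O(\sqrt{\alpha T})$ is attainable \citep{ms11,acdk15}. \citet{kc23} showed that at finite horizons it can pay to mix ordinary plays with costly informative ones. These graph results assume no regularity of the losses. In our problem that tradeoff occurs separately at each scale.

\paragraph{Hierarchies of learners.}
With full information and Lipschitz losses, the minimax rate is $\widetilde\Theta(\sqrt T)$ for $d\le2$ and $\widetilde\Theta(T^{(d-1)/d})$ beyond \citep{hm07,rst15}, and \citet{cggg17} attained it with a tree of learners. The fine scales of our second algorithm follow \citet{hzfow20}, who combined such a tree with a safe choice at each node for first-price auctions under full information.

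Under partial feedback, a parent must also pay for the variance of its children. Variance has been cancelled by negative terms in \citet{alns17} and in the penalized estimates of \citet{cggg17}. \citet{hvk24} keep separate local distributions for each value of a shared decision and lower the loss of that decision by their variance. Our first algorithm uses this arrangement at every scale. Its soft minimum recursion is that of the dilated entropy \citep{hgps10} and of nested exponential weights \citep{mmrz22}. The latter work also estimates losses increment by increment. It has no contexts and counts every class of each level, so on dyadic boxes its bound does not improve on $T^{2/3}$ once $p\ge3$.

\section{Problem setting}

\paragraph{Notation.}
Let $[n]:=\{1,\dots,n\}$. All norms are sup norms, and inequalities between vectors are coordinatewise. A \emph{chain} is a totally ordered set. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $p$, and $T\ge2$.

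Let $s_k:=2^{-k}$ and $G_k:=\{0,s_k,2s_k,\dots,1\}^p$. Let $\cX_k$ be the partition of $[0,1]^d$ into $2^{kd}$ dyadic cubes, which we call cells. For $d=0$ the context space is a single point. We write $t\in X$ when the context of round $t$ lies in $X$.

\paragraph{Problem setting.}
In round $t\in[T]$, the adversary picks a context $x_t\in[0,1]^d$ and a loss $\ell_t:[0,1]^p\to[0,1]$. It may randomize and may use the earlier rounds. The learner sees $x_t$, draws an action $y_t\in[0,1]^p$, and incurs $\ell_t(y_t)$. It then observes the restriction of $\ell_t$ to $\{z:z\ge y_t\}$. We write $\E_t$ for expectation given the earlier rounds and $(x_t,\ell_t)$.

\paragraph{Regret.}
Let $\cF$ be the set of $1$-Lipschitz maps $[0,1]^d\to[0,1]^p$. The regret is
\begin{equation}\label{eq:regret}
R_T:=\E\Big[\sum_{t\in[T]}\ell_t(y_t)-\inf_{f\in\cF}\sum_{t\in[T]}\ell_t(f(x_t))\Big].
\end{equation}

\paragraph{Assumptions.}
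We consider two classes of losses. The second is larger, since it lets the loss jump upward as the action increases.

\begin{assumption}[Lipschitz losses]\label{a1}
$|\ell_t(y)-\ell_t(z)|\le\|y-z\|$ for all $t$, $y$ and $z$.
\end{assumption}

\begin{assumption}[Semi-Lipschitz losses]\label{a2}
$\ell_t(y)\le\ell_t(z)+\|z-y\|$ for all $t$ and all $y\le z$.
\end{assumption}

The two minimax rates will be $T^{1-1/\kappa_1}$ and $T^{1-1/\kappa_2}$, where
\begin{align}
\kappa_1&:=2+\max_{\lambda\in[0,1]}\big(\lambda(d-2)+\min\{\lambda(p-1),1\}\big),\label{eq:k1}\\
\kappa_2&:=2+\max_{\lambda\in[0,1]}\big(\lambda d+\min\{\lambda(p-1),1-\lambda\}\big).\label{eq:k2}
\end{align}
Both objectives are piecewise linear in $\lambda$. Evaluating them at the endpoints and breakpoints gives $\kappa_1=\max\{2,d\}$ for $p=1$, and
\[
\kappa_1=\max\Big\{2,\ 3+\frac{d-2}{p-1},\ d+1\Big\},\qquad
\kappa_2=\max\Big\{3+\frac{d-1}{p},\ d+2\Big\}\qquad\text{for }p\ge2.
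\]

\section{One-sided feedback with Lipschitz losses}\label{sec:lip}

Section~\ref{sec:alg1} describes the algorithm, Section~\ref{sec:ub1} bounds its regret, and Section~\ref{sec:lb1} shows that the bound is tight.

\subsection{Algorithm for Lipschitz losses}\label{sec:alg1}

\paragraph{Our method.}
Set $m:=\lceil(\log_2T)/\kappa_1\rceil$, $\eps:=2^{-m}$ and $\eta_k:=2^{kd}/(\eps T)$. For $k\in[m]$ and $a\in G_{k-1}$, the possible refinements of $a$ are
\[
B_k(a):=\{b\in G_k:\ a-3s_k\one\le b\le a\}.
\]
This set contains $a$ and has at most $4^p$ points. For every $k\in[m]$, $X\in\cX_k$ and $a\in G_{k-1}$, the algorithm stores a distribution on $B_k(a)$, initially uniform. Let $q_{t,k}(\cdot|a)$ be the one stored at the start of round $t$ for the cell containing $x_t$. These distributions define a random \emph{path}
\begin{equation}\label{eq:path}
A_0:=\one,\qquad A_k\sim q_{t,k}(\cdot|A_{k-1})\quad(k\in[m]).
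\end{equation}
The algorithm plays $A_m$ with probability $1-\eps$, and $\zero$ otherwise. It therefore observes $\ell_t(b)$ with probability $Q_t(b):=\eps+(1-\eps)\PP(A_m\le b)$, where $\PP$ refers to the path of round $t$.

\paragraph{Loss functions.}
For $b\in B_k(a)$, define the increment and its estimate by
\begin{equation}\label{eq:g}
g_{t,k}(a,b):=\ell_t(b)-\ell_t(a)+3s_k,\qquad
\widehat g_{t,k}(a,b):=\frac{g_{t,k}(a,b)\,\ind[y_t\le b]}{Q_t(b)+6s_k\eta_k}.
\end{equation}
Under Assumption~\ref{a1}, $g_{t,k}\in[0,6s_k]$. The estimate is computable because $y_t\le b$ implies $y_t\le a$. The extra term in the denominator is implicit exploration \citep{knvm14,neu15}. Starting from $V_{t,m}:=0$, define for $k=m,\dots,1$
\begin{equation}\label{eq:V}
h_{t,k}(a,b):=\widehat g_{t,k}(a,b)+V_{t,k}(b),\qquad
V_{t,k-1}(a):=-\frac1{\eta_k}\log\sum_{b\in B_k(a)}q_{t,k}(b|a)\,e^{-\eta_kh_{t,k}(a,b)}.
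\end{equation}

\begin{algorithm}[t]
\caption{Algorithm for Lipschitz losses}\label{alg1}
\For{$t=1,\dots,T$}{
Observe $x_t$ and sample the path \eqref{eq:path}.\\
Play $y_t=A_m$ with probability $1-\eps$, and $y_t=\zero$ otherwise.\\
Compute \eqref{eq:g} and \eqref{eq:V} for all $k\in[m]$, $a\in G_{k-1}$ and $b\in B_k(a)$.\\
In the cells containing $x_t$, replace $q_{t,k}(b|a)$ by $q_{t,k}(b|a)\,e^{-\eta_k(h_{t,k}(a,b)-V_{t,k-1}(a))}$.
}
\end{algorithm}

A forward pass and prefix sums give $Q_t$ on the whole grid. A round thus takes $O(2^{mp})=O(T^{p/\kappa_1})$ arithmetic operations.

\subsection{Regret upper bound for Lipschitz losses}\label{sec:ub1}

\begin{theorem}\label{thm:ub1}
Let $d\ge0$ and $p\ge1$. Under Assumption~\ref{a1}, Algorithm~\ref{alg1} has $R_T=O(T^{1-1/\kappa_1}\log^4T)$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:ub1}.}
Let $\Lambda:=\log(4^p|G_m|)=O(m)$. For a distribution $q$ and a function $h$, let $\av{q,h}:=\sum_bq(b)h(b)$. Let $\av{\cdot}_t$ denote the average over an independent copy of the path \eqref{eq:path}, with everything else held fixed. Inside this average, $g_{t,k}$, $\widehat g_{t,k}$ and $h_{t,k}$ are evaluated at $(A_{k-1},A_k)$, and $V_{t,k}$ at $A_k$.

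\paragraph{Step 1. [Preparation]}
We use four standard facts, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] Let $q_1$ be uniform on $n$ points, $V_t:=-\frac1\eta\log\av{q_t,e^{-\eta h_t}}$ and $q_{t+1}:=q_te^{-\eta(h_t-V_t)}$. Then $\sum_t(V_t-h_t(b))\le(\log n)/\eta$ for every $b$. If $h_t\ge0$, then
\[
\max\Big\{0,\ \av{q_t,h_t}-\frac\eta2\av{q_t,h_t^2}\Big\}\le V_t\le\av{q_t,h_t}.
\]
\item[(b)] Let $\chi\sim\Ber(Q)$ with $Q>0$, let $g\in[0,M]$, and let $\widehat g:=g\chi/(Q+M\eta)$. Then $\E e^{\eta\widehat g}\le1+\eta g$, $\ g-\E\widehat g\le\eta M^2/Q$, and $\E\widehat g^2\le M^2/Q$.
\item[(c)] Let $(W_{t,j})_t$, for $j\in[n]$, be adapted sequences with $\E_te^{\eta W_{t,j}}\le1$. Then $\E\max_j\sum_tW_{t,j}\le(\log n)/\eta$.
\item[(d)] Let $Z$ take values in a finite union of $w$ finite chains. Let $\eps\in(0,1/2]$ and $Q(z)\ge\eps+(1-\eps)\PP(Z\le z)$. Then $\E[1/Q(Z)]\le\min\{2w\log(1/\eps),1/\eps\}$.
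\end{enumerate}
\end{lemma}

\paragraph{Step 2. [Regret decomposition]}
A \emph{labeling} assigns a point $a_k(X)\in G_k$ to each level $k\le m$ and each cell $X\in\cX_k$. We require $a_0=\one$, and $a_k(X)\in B_k(a_{k-1}(X'))$ whenever $X\subseteq X'\in\cX_{k-1}$. Let $a_{t,k}$ be the label of the level-$k$ cell containing $x_t$.

\begin{lemma}\label{lem:label}
Every $f\in\cF$ has a labeling with $f(x)\le a_m(X)\le f(x)+2\eps\one$ for all $x\in X\in\cX_m$.
\end{lemma}

The proof is in Appendix~\ref{app}. Along any path, the increments sum to $\ell_t(A_m)-\ell_t(\one)+3(1-\eps)$. Playing $\zero$ costs at most $\eps$ per round in expectation. Lemma~\ref{lem:label} therefore gives
\begin{equation}\label{eq:dec}
R_T\le3\eps T+\E[\mathrm{Alg}-\mathrm{Opt}],\qquad
\mathrm{Alg}:=\sum_{t,k}\av{g_{t,k}}_t,\quad
\mathrm{Opt}:=\min_{\text{labelings}}\sum_{t,k}g_{t,k}(a_{t,k-1},a_{t,k}).
\end{equation}

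\paragraph{Step 3. [Lower-bounding the comparator loss]}

\begin{lemma}\label{lem:comp}
$\E[\mathrm{Opt}]\ge\E\big[\sum_tV_{t,0}(\one)\big]-2m\Lambda\eps T$.
\end{lemma}

\begin{proof}
Fix $k$, $X\in\cX_k$, $a\in G_{k-1}$ and $b\in B_k(a)$. Lemma~\ref{lem:tools}(a) gives
\[
\sum_{t\in X}\big(V_{t,k-1}(a)-\widehat g_{t,k}(a,b)-V_{t,k}(b)\big)\le\Lambda/\eta_k.
\]
Take any labeling. Apply this inequality with $b$ the label of $X$ and $a$ the label of its parent, and sum over all cells and levels. In each round the terms $V_{t,k}$ telescope. Since $2^{kd}/\eta_k=\eps T$,
\[
\sum_tV_{t,0}(\one)\le\sum_{t,k}\widehat g_{t,k}(a_{t,k-1},a_{t,k})+m\Lambda\eps T.
\]
For the labeling that attains $\mathrm{Opt}$, the sum on the right is at most
\[
\mathrm{Opt}+\sum_k\sum_{X\in\cX_k}\max_{a,b}\sum_{t\in X}\big(\widehat g_{t,k}(a,b)-g_{t,k}(a,b)\big).
\]
By Lemma~\ref{lem:tools}(b), $\E_t\exp(\eta_k(\widehat g_{t,k}-g_{t,k}))\le1$. There are at most $e^\Lambda$ pairs $(a,b)$, so by Lemma~\ref{lem:tools}(c) each maximum has expectation at most $\Lambda/\eta_k$. These bounds sum to $m\Lambda\eps T$.
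\end{proof}

\paragraph{Step 4. [Bounding the algorithm's loss]}

\begin{lemma}\label{lem:algloss}
$\E[\mathrm{Alg}]\le\E\big[\sum_tV_{t,0}(\one)\big]+O(m^4\eps^{1-\kappa_1})$.
\end{lemma}

\begin{proof}
Fix $t$. By Lemma~\ref{lem:tools}(a) and backward induction on $k$, the value $h_{t,k}(a,b)$ is nonnegative. It is also at most the mean of $\sum_{j\ge k}\widehat g_{t,j}$ over paths continued from $(A_{k-1},A_k)=(a,b)$. The inequalities of Jensen and Cauchy--Schwarz give $\av{h_{t,k}^2}_t\le m\sum_{j\ge k}\av{\widehat g_{t,j}^2}_t$. The lower bound in Lemma~\ref{lem:tools}(a) then yields
\[
\av{V_{t,k-1}}_t\ge\av{\widehat g_{t,k}}_t+\av{V_{t,k}}_t-\frac{m\eta_k}2\sum_{j\ge k}\av{\widehat g_{t,j}^2}_t.
\]
Summing over $k$, and using $\eta_k\le\eta_j$ for $k\le j$, we get
\[
\sum_k\av{\widehat g_{t,k}}_t\le V_{t,0}(\one)+\frac{m^2}2\sum_k\eta_k\av{\widehat g_{t,k}^2}_t.
\]
Now apply $\E_t$ and Lemma~\ref{lem:tools}(b) with $M=6s_k$:
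\begin{equation}\label{eq:round}
\sum_k\av{g_{t,k}}_t\le\E_tV_{t,0}(\one)+36\Big(1+\frac{m^2}2\Big)\sum_k\eta_ks_k^2\av{\frac1{Q_t(A_k)}}_t.
\end{equation}
Because $A_m\le A_k$, we have $Q_t(b)\ge\eps+(1-\eps)\PP(A_k\le b)$. The lines parallel to the first axis split $G_k$ into $(2^k+1)^{p-1}$ chains. By Lemma~\ref{lem:tools}(d),
\[
\av{1/Q_t(A_k)}_t=O\big(m\min\{2^{k(p-1)},2^m\}\big).
\]
Summed over $t$, the last term of \eqref{eq:round} is therefore
\[
O\Big(\frac{m^3}\eps\sum_{k\in[m]}2^{k(d-2)}\min\{2^{k(p-1)},2^m\}\Big).
\]
Taking $\lambda=k/m$ in \eqref{eq:k1} shows that each summand is at most $\eps^{2-\kappa_1}$.
\end{proof}

\paragraph{Step 5. [Wrap up]}
By \eqref{eq:dec} and Lemmas~\ref{lem:comp} and~\ref{lem:algloss}, $R_T=O(m^2\eps T+m^4\eps^{1-\kappa_1})$. The theorem follows from $\frac12T^{-1/\kappa_1}\le\eps\le T^{-1/\kappa_1}$. \qed

\subsection{Lower bound for Lipschitz losses}\label{sec:lb1}

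\begin{theorem}\label{thm:lb1}
Let $d\ge0$ and $p\ge1$. For every algorithm, some adversary satisfying Assumption~\ref{a1} forces $R_T=\Omega(T^{1-1/\kappa_1})$. If $d=0$, the losses can be taken i.i.d.
\end{theorem}

\paragraph{Proof strategy.}
We first turn a bound on the price of information into a bound on regret. The same lemma will serve in Section~\ref{sec:lb2}. We then construct the losses.

\paragraph{Hard families.}
Fix a scale $s>0$ and a nonempty finite set $\cU\subset[0,1]^p$ of \emph{sites}. Suppose that $\cU$ is split into pairs, each at distance at most $3ps$. For each $\theta\in\{-1,0,1\}^{\cU}$, let $P_\theta$ be a distribution over loss functions, and let $P_{\theta,y}$ be the law of the feedback when $y$ is played. We call the family $(\delta,\alpha,\beta)$-\emph{hard} if the following two conditions hold.
\begin{enumerate}
\item[(H1)] The mean loss under $P_\theta$ is $\ell_0+c(y)+\delta\sum_u\theta_u\phi_u(y)$. Here $\ell_0$ is a constant, and $c\ge0$ vanishes on $\cU$. The functions $\phi_u$ take values in $[0,1]$, have disjoint supports, and satisfy $\phi_u(u)=1$.
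\item[(H2)] There are functions $I_u\ge0$ such that, for all $y,\theta,\theta'$,
\[
\KL(P_{\theta,y}\,\|\,P_{\theta',y})\le\sum_{u:\theta_u\ne\theta'_u}I_u(y),\qquad\sum_uI_u(y)\le\alpha+\beta c(y).
\]
\end{enumerate}

\begin{lemma}\label{lem:lb}
Suppose that there are $N$ contexts at pairwise distance at least $3ps$, and a $(\delta,\alpha,\beta)$-hard family with
\begin{equation}\label{eq:budget}
(\alpha+2\beta\delta)T\le N|\cU|/1024.
\end{equation}
Then every algorithm has $R_T\ge\delta T/8$ against some adversary that draws each loss from a member of the family. If $N=1$, the same member can be used in all rounds.
\end{lemma}

\begin{proof}
\emph{The adversary.} Draw independent uniform signs $\sigma_{i,u}$ for $i\in[N]$ and $u\in\cU$. In round $t$, present context number $i_t$, drawn uniformly and independently. Let $H_t$ be the transcript of contexts, actions and feedback through round $t$, and let $\mu_t(i,u):=\E[\sigma_{i,u}\mid H_t]$. Call $(i,u)$ \emph{live} in round $t$ if $|\mu_{t-1}(i,u)|\le1/8$. Draw $\ell_t\sim P_{\theta_t}$, where
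\[
\theta_{t,u}:=\sigma_{i_t,u}\,\ind[(i_t,u)\text{ is live in round }t].
\]
This defines the process round by round. Given $H_{t-1}$, the pair $(i_t,y_t)$ is independent of $\sigma$.

\emph{The learner's loss.} Let $\Gamma:=\E\sum_tc(y_t)$. The definition of liveness gives $|\E[\theta_{t,u}\mid H_{t-1},i_t,y_t]|\le1/8$. By (H1),
\begin{equation}\label{eq:learner}
\E\sum_t\ell_t(y_t)\ge\ell_0T+\Gamma-\delta T/8.
\end{equation}
A fixed site has expected total loss at most $(\ell_0+\delta)T$. The claim thus holds if $\Gamma>2\delta T$, so assume $\Gamma\le2\delta T$.

\emph{Most signs are live.} The signs are independent. The chain rule for mutual information, (H2) and \eqref{eq:budget} give
\[
\sum_{i,u}I(\sigma_{i,u};H_T)\le I(\sigma;H_T)\le\sum_t\E\,\KL(P_{\theta_t,y_t}\,\|\,P_{0,y_t})\le\alpha T+\beta\Gamma\le\frac{N|\cU|}{1024}.
\]
Pinsker's inequality gives $\E\mu_{t-1}(i,u)^2\le2I(\sigma_{i,u};H_{t-1})\le2I(\sigma_{i,u};H_T)$. By Markov's inequality, in every round $t$,
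\begin{equation}\label{eq:dead}
\frac1{N|\cU|}\sum_{i,u}\PP\big((i,u)\text{ is not live}\big)\le\frac{128}{1024}=\frac18.
\end{equation}

\emph{The comparator.} For a pair $e=\{u,u'\}$, let $f_e$ map context $i$ to the member of $e$ with the smaller sign in that context, breaking ties in a fixed way. This map is $1$-Lipschitz on the $N$ contexts. Extending each coordinate by McShane's formula and clipping to $[0,1]$ gives a member of $\cF$. Moreover,
\[
\theta_{t,f_e(x_t)}\le\min\{\sigma_{i_t,u},\sigma_{i_t,u'}\}+\ind[(i_t,u)\text{ is not live}]+\ind[(i_t,u')\text{ is not live}].
\]
The minimum has mean $-1/2$, and $i_t$ is independent of $H_{t-1}$. By \eqref{eq:dead}, the expectation of the right side, averaged over the $|\cU|/2$ pairs, is at most $-1/4$. Hence $\E\inf_f\sum_t\ell_t(f(x_t))\le\ell_0T-\delta T/4$. Together with \eqref{eq:learner}, this proves the first claim.

\emph{The case $N=1$.} Let $\E_0$ refer to i.i.d.\ losses from $P_0$. Let $\E_u$ refer to i.i.d.\ losses with $\theta_u=-1$ and all other entries zero. The regret under $P_0$ is at least $\Gamma:=\E_0\sum_tc(y_t)$, so again assume $\Gamma\le2\delta T$. Put $T_u:=\sum_t\phi_u(y_t)$. The regret in environment $u$ is at least $\delta(T-\E_uT_u)$.

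Let $K_u$ be the divergence $\KL$ of the transcript law under $\E_0$ from that under $\E_u$. By the chain rule and (H2), $\sum_uK_u\le\alpha T+\beta\Gamma\le|\cU|/1024$. Pinsker's inequality gives $\E_uT_u\le\E_0T_u+T\sqrt{K_u/2}$. Since $\sum_uT_u\le T$ and $|\cU|\ge2$, the average of $\E_uT_u$ over $u$ is at most $T/2+T/\sqrt{2048}\le7T/8$.
\end{proof}

\paragraph{The sites.}
Let $p\ge2$, $s\le s_\star:=1/(24p^2)$ and $n:=\lfloor s_\star/s\rfloor$. Define
\[
\cU:=\Big\{\tfrac12\one+3ps\,\big(j_1,\dots,j_{p-1},-\textstyle\sum_ij_i\big):\ j\in[2n]^{p-1}\Big\},\qquad
\dep(y):=\frac12-\frac1p\sum_{i\in[p]}y_i.
\]
We call $\dep(y)$ the depth of $y$. It is a $1$-Lipschitz function. The sites lie in $[1/4,3/4]^p$, have depth zero, and are at pairwise distance at least $3ps$. Pair $j_1=2l-1$ with $j_1=2l$, keeping the other indices equal. Paired sites are at distance $3ps$. A grid supplies $N=\Omega(s^{-d})$ contexts with the required separation, so $N|\cU|=\Omega(s^{1-d-p})$.

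We record two geometric facts. First,
\begin{equation}\label{eq:cone}
y\le z\quad\Longrightarrow\quad\|z-y\|\le\sum_i(z_i-y_i)=p\,\big(\dep(y)-\dep(z)\big).
\end{equation}
Second, call $u$ \emph{near} $y$ if $\|u-y\|\le p(|\dep(y)|+2s)$. Counting the possible values of each $j_i$, and using $|\dep(y)|\le1$, we get
\begin{equation}\label{eq:count}
\#\{u\text{ near }y\}\le\big(3+|\dep(y)|/s\big)^{p-1}=O\big(1+|\dep(y)|\,s^{1-p}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
First let $p\ge2$ and $\delta\le s/4$. Put $\phi_u(y):=\max\{0,1-\|y-u\|/s\}$. Under $P_\theta$, draw independent signs $\zeta_u$ with mean $2\theta_u\delta/s$ and set
\[
\ell(y):=\frac14+\frac12|\dep(y)|+\frac s2\sum_u\zeta_u\phi_u(y).
\]
The supports of the $\phi_u$ are disjoint, so $\ell$ is $1$-Lipschitz with values in $[0,1]$. Condition (H1) holds with $c(y)=|\dep(y)|/2$.

The feedback at $y$ depends on $\zeta_u$ only if some $z\ge y$ has $\|z-u\|<s$. Then $\dep(z)\ge-s$, so $u$ is near $y$ by \eqref{eq:cone}. We use the bound
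\begin{equation}\label{eq:ber}
\KL\big(\Ber(a)\,\|\,\Ber(b)\big)\le\frac{(a-b)^2}{b(1-b)}.
\end{equation}
As $\PP(\zeta_u=1)\in[1/4,3/4]$, changing $\theta_u$ contributes $O(\delta^2/s^2)$ for each near site. By data processing and \eqref{eq:count}, (H2) holds with $\alpha=O(\delta^2s^{-2})$ and $\beta=O(\delta^2s^{-1-p})$. Thus, for a small constant $c_1>0$, condition \eqref{eq:budget} follows from
\begin{equation}\label{eq:cond1}
\delta^2T\le c_1s^{3-d-p}\qquad\text{and}\qquad\delta^3T\le c_1s^{2-d}.
\end{equation}
For $p=1$, use the two sites $\frac12$ and $\frac12+3s$ and delete the depth term from $\ell$. Then $c=0$, $\beta=0$ and $\alpha=O(\delta^2s^{-2})$, so \eqref{eq:cond1} again suffices.

Let $\lambda$ attain the maximum in \eqref{eq:k1}, and let $\tau:=T^{-1/\kappa_1}$. Then $\tau^2T\le\tau^{\lambda(3-d-p)}$ and $\tau^3T\le\tau^{\lambda(2-d)}$. Choose $s:=s_\star\tau^\lambda$ and $\delta:=c_2\tau$. For a small constant $c_2>0$, both \eqref{eq:cond1} and $\delta\le s/4$ hold. Lemma~\ref{lem:lb} gives $R_T\ge c_2\tau T/8$. When $d=0$ we have $N=1$, so the losses can be i.i.d.
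\end{proof}

\section{One-sided feedback with semi-Lipschitz losses}

We now work under Assumption~\ref{a2}, with $p\ge2$. As before, we give the algorithm, its analysis, and a matching lower bound.

\subsection{Algorithm for semi-Lipschitz losses}

Set $m:=\lceil(\log_2T)/\kappa_2\rceil$, $\eps:=2^{-m}$ and $r:=\lceil m/p\rceil$. The learning rates are $\eta:=2^{rd}/(\eps T)$ and $\gamma_k:=\eps/(16s_k)\le1/16$ for $r\le k\le m$.

\paragraph{Fine scales.}
Only rounding down is safe under Assumption~\ref{a2}, so paths now move upward. For $r<k\le m$ and $a\in G_{k-1}$, let
\[
B_k^+(a):=\{b\in G_k:\ a\le b\le a+3s_k\one\}.
\]
Each cell of $\cX_k$ stores a distribution on each $B_k^+(a)$, initially uniform. Again $q_{t,k}(\cdot|a)$ is the one in use in round $t$. A path starts at a given point $A_r\in G_r$ and continues with $A_k\sim q_{t,k}(\cdot|A_{k-1})$. The mean loss of a path continued from a given point is
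\[
L_{t,m}(b):=\ell_t(b),\qquad L_{t,k-1}(a):=\sum_bq_{t,k}(b|a)L_{t,k}(b).
\]

\paragraph{Coarse scale.}
Each cell of $\cX_r$ stores a distribution on $G_r$, initially uniform. Let $\pi_t$ be the one in use in round $t$. For every $a\in G_r$ the algorithm samples a path from $a$, whose endpoint we call $Y_t(a)$. Define
\[
Q_t(z):=\eps+(1-\eps)\sum_a\pi_t(a)\ind[Y_t(a)\le z],\qquad
\widehat\ell_t(a):=\frac{\ell_t(Y_t(a))\,\ind[y_t\le Y_t(a)]}{Q_t(Y_t(a))+\eta}.
\]
Algorithm~\ref{alg2} takes $O(2^{mp})$ arithmetic operations per round.

\begin{algorithm}[t]
\caption{Algorithm for semi-Lipschitz losses}\label{alg2}
\For{$t=1,\dots,T$}{
Observe $x_t$. Independently sample $(Y_t(a))_{a\in G_r}$, $\ a_t\sim\pi_t$ and $\xi_t\sim\Ber(\eps)$.\\
Play $y_t=\zero$ if $\xi_t=1$, and $y_t=Y_t(a_t)$ otherwise.\\
Multiply each $\pi_t(a)$ by $e^{-\eta\widehat\ell_t(a)}$ and normalize.\\
If $\xi_t=1$, multiply each $q_{t,k}(b|a)$ by $e^{-\gamma_kL_{t,k}(b)}$ and normalize, for $r<k\le m$.
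}
\end{algorithm}

\subsection{Regret upper bound for semi-Lipschitz losses}

\begin{theorem}\label{thm:ub2}
Let $d\ge0$ and $p\ge2$. Under Assumption~\ref{a2}, Algorithm~\ref{alg2} has $R_T=O(T^{1-1/\kappa_2}\log^2T)$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:ub2}.}
Let $\Lambda:=\log(4^p|G_m|)=O(m)$.

\paragraph{Step 1. [Preparation]}
For $b\in B_k^+(a)$, define $g_{t,k}(a,b):=\ell_t(b)-\ell_t(a)+3s_k$. For $b\in G_k$ with $r\le k\le m$, define $D_{t,k}(b):=L_{t,k}(b)-\ell_t(b)+3s_k$. A path continued from $b\in G_k$ ends between $b$ and $b+3s_k\one$. By Assumption~\ref{a2}, both $g_{t,k}$ and $D_{t,k}$ lie in $[0,4]$. Furthermore,
\begin{align}
g_{t,k}(a,b)+D_{t,k}(b)&=L_{t,k}(b)-\ell_t(a)+6s_k\in[0,4],\label{eq:shift}\\
D_{t,k-1}(a)&=\sum_bq_{t,k}(b|a)\big(g_{t,k}(a,b)+D_{t,k}(b)\big).\label{eq:Drec}
\end{align}

\paragraph{Step 2. [Regret decomposition]}
Labelings now have levels $r,\dots,m$ and use $B_k^+$ in place of $B_k$. The labels at level $r$ are unrestricted. Let $a^\star$ be a labeling that minimizes $\sum_t\ell_t(a_{t,m})$ in hindsight. Applying Lemma~\ref{lem:label} to $\one-f$ and reflecting gives a labeling with $f(x_t)-2\eps\one\le a_{t,m}\le f(x_t)$. Assumption~\ref{a2} then yields
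\begin{equation}\label{eq:dec2}
R_T\le2\eps T+\underbrace{\E\sum_t\big(L_{t,r}(a^\star_{t,r})-\ell_t(a^\star_{t,m})\big)}_{R^{\rm fine}}+\underbrace{\E\sum_t\big(\ell_t(y_t)-L_{t,r}(a^\star_{t,r})\big)}_{R^{\rm coarse}}.
\end{equation}

\paragraph{Step 3. [Bounding the fine scales]}

\begin{lemma}\label{lem:fine}
$R^{\rm fine}=O\big(m\eps T+m\eps^{-2}\sum_{k=r}^m2^{k(d-1)}\big)$.
\end{lemma}

\begin{proof}
For $k>r$, let $M_k:=\sum_tg_{t,k}(a^\star_{t,k-1},a^\star_{t,k})\ge0$. Copying the level-$(k-1)$ labels of $a^\star$ to all finer levels gives another labeling. By optimality of $a^\star$,
\begin{equation}\label{eq:small}
M_k\le\sum_{j\ge k}M_j=\sum_t\big(\ell_t(a^\star_{t,m})-\ell_t(a^\star_{t,k-1})\big)+3T\sum_{j=k}^ms_j\le6s_kT.
\end{equation}

Next we compare all rounds with those in which $\xi_t=1$. Define
\begin{align*}
Z_k&:=\sum_{X\in\cX_k}\max_{a,b}\sum_{t\in X}\big(\xi_t-(1+4\gamma_k)\eps\big)g_{t,k}(a,b)\qquad(k>r),\\
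Z_r&:=\sum_{X\in\cX_r}\max_a\sum_{t\in X}\big((1-2\gamma_r)\eps-\xi_t\big)D_{t,r}(a).
\end{align*}
For $v\in[0,4]$ and $\gamma\le1/16$, we have $e^{\gamma v}-1\le\gamma v(1+4\gamma)$ and $1-e^{-\gamma v}\ge\gamma v(1-2\gamma)$. Therefore
\[
\E_te^{\gamma\xi_tv}\le e^{\gamma(1+4\gamma)\eps v},\qquad\E_te^{-\gamma\xi_tv}\le e^{-\gamma(1-2\gamma)\eps v}.
\]
The functions $g_{t,k}$ and $D_{t,r}$ are determined before $\xi_t$ is drawn. Lemma~\ref{lem:tools}(c) thus gives $\E Z_k\le2^{kd}\Lambda/\gamma_k$ for $r\le k\le m$.

Let $S_k:=\sum_t\xi_tD_{t,k}(a^\star_{t,k})$. By \eqref{eq:shift}, the update of $q_{t,k}(\cdot|a)$ is exponential weights on the losses $\xi_t(g_{t,k}(a,b)+D_{t,k}(b))\in[0,4]$. Apply Lemma~\ref{lem:tools}(a) in each cell, bound each squared loss by four times the loss, and use \eqref{eq:Drec}. Summing over the cells of $\cX_k$ gives
\[
(1-2\gamma_k)S_{k-1}\le S_k+(1+4\gamma_k)\eps M_k+Z_k+2^{kd}\Lambda/\gamma_k\qquad(k>r).
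\]
Also, $(1-2\gamma_r)\eps\sum_tD_{t,r}(a^\star_{t,r})\le S_r+Z_r$. With $C_k:=\prod_{j=r}^k(1-2\gamma_j)^{-1}$, these inequalities combine to
\[
\eps\sum_tD_{t,r}(a^\star_{t,r})\le C_mS_m+\sum_{k\ge r}C_kZ_k+\sum_{k>r}C_k\Big((1+4\gamma_k)\eps M_k+\frac{2^{kd}\Lambda}{\gamma_k}\Big).
\]
The rates $\gamma_k$ double with $k$. Hence $C_k\le(1-4\gamma_k)^{-1}\le4/3$ and $C_k(1+4\gamma_k)\le1+11\gamma_k$. By \eqref{eq:small}, $11\gamma_kM_k\le5\eps T$. Since $D_{t,m}=3\eps$, we have $\E S_m=3\eps^2T$. Dividing by $\eps$ and taking expectations gives
\[
\E\Big[\sum_tD_{t,r}(a^\star_{t,r})-\sum_{k>r}M_k\Big]=O\Big(m\eps T+\Lambda\eps^{-2}\sum_{k=r}^m2^{k(d-1)}\Big).
\]
By telescoping, the left side equals $R^{\rm fine}+3\eps T$.
\end{proof}

\paragraph{Step 4. [Bounding the coarse scale]}

\begin{lemma}\label{lem:coarse}
$R^{\rm coarse}=O\big(m\eps T+m\,2^{r(d+p-1)}/\eps\big)$.
\end{lemma}

\begin{proof}
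Since $a\le Y_t(a)\le a+3s_r\one$, the endpoints $Y_t(a+3js_r\one)$ for $j=0,1,\dots$ form a chain. Each maximal progression of this kind in $G_r$ starts at a point with some coordinate below $3s_r$. The endpoints are therefore covered by $3p(2^r+1)^{p-1}$ chains. By Lemma~\ref{lem:tools}(d), for a deterministic $W=O(m2^{r(p-1)})$,
\[
\sum_a\frac{\pi_t(a)}{Q_t(Y_t(a))}\le W.
\]
Apply Lemma~\ref{lem:tools}(b) with $M=1$, conditionally on $Y_t$, and then average over $Y_t$. This gives
\[
\E_t\ell_t(y_t)\le\eps+\E_t\langle\pi_t,\widehat\ell_t\rangle+\eta W,\qquad
\E_t\langle\pi_t,\widehat\ell_t^{\,2}\rangle\le W,\qquad
\E_te^{\eta\widehat\ell_t(a)}\le e^{\eta L_{t,r}(a)}.
\]
In each cell $X\in\cX_r$, Lemma~\ref{lem:tools}(a) gives, for all $a$,
\[
\sum_{t\in X}\big(\langle\pi_t,\widehat\ell_t\rangle-\widehat\ell_t(a)\big)\le\frac\Lambda\eta+\frac\eta2\sum_{t\in X}\langle\pi_t,\widehat\ell_t^{\,2}\rangle.
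\]
Lemma~\ref{lem:tools}(c) gives $\E\max_a\sum_{t\in X}(\widehat\ell_t(a)-L_{t,r}(a))\le\Lambda/\eta$. Summing over the cells, we obtain $R^{\rm coarse}\le\eps T+2\cdot2^{rd}\Lambda/\eta+\frac32\eta WT$. It remains to substitute the value of $\eta$.
\end{proof}

\paragraph{Step 5. [Wrap up]}
We have $2^r=\Theta(\eps^{-1/p})$. The closed form of $\kappa_2$ gives $2^{r(d+p-1)}=O(\eps^{2-\kappa_2})$. It also gives $2^{k(d-1)}=O(\eps^{3-\kappa_2})$ for $k=r$ and $k=m$, and hence for all $k$ between them. By \eqref{eq:dec2} and Lemmas~\ref{lem:fine} and~\ref{lem:coarse}, $R_T=O(m\eps T+m^2\eps^{1-\kappa_2})$. Since $\eps=\Theta(T^{-1/\kappa_2})$, the theorem follows. \qed

\subsection{Lower bound for semi-Lipschitz losses}\label{sec:lb2}

\begin{theorem}\label{thm:lb2}
Let $d\ge0$ and $p\ge2$. For every algorithm, some adversary satisfying Assumption~\ref{a2} forces $R_T=\Omega(T^{1-1/\kappa_2})$. Each loss can be taken to be the average of a nondecreasing $\{0,1\}$-valued function and the linear price $1-\frac1p\sum_iy_i$. If $d=0$, the losses can be taken i.i.d.
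\end{theorem}

\begin{proof}
Use the sites of Section~\ref{sec:lb1}. Define
\[
\cS:=\{y\in[0,1]^p:\ y\le u\text{ for some }u\in\cU\},\qquad U_u:=\{y\in\cS:\ y\ge u-s\one\}.
\]
Points of $\cS$ have nonnegative depth. For $z\in U_u$, applying \eqref{eq:cone} to $u-s\one\le z$ gives $\|z-u\|\le ps$. The sets $U_u$ are thus disjoint.

Let $\rho:=s/(2p)$ and $\delta\le\rho/8$. Under $P_\theta$, draw independently $\omega\sim\Ber(1/4)$ and $\zeta_u\sim\Ber(\rho+\frac83\theta_u\delta)$ for each site. Put
\[
F(y):=\max\Big\{\omega,\ \ind[y\notin\cS],\ \max_u\zeta_u\ind[y\ge u-s\one]\Big\},\qquad
\ell(y):=\frac12F(y)+\frac14+\frac12\dep(y).
\]
The function $F$ is nondecreasing, so $\ell$ has the stated form and satisfies Assumption~\ref{a2}. We check (H1) and (H2), with $\ell_0:=\frac38(1+\rho)$ and $\phi_u(y):=\ind[y\in U_u]$, in three cases.
\begin{enumerate}
\item Suppose $y\notin\cS$. Then $\ell(y)$ is deterministic and at least $1/2\ge\ell_0$. Every $z\ge y$ also lies outside $\cS$, so the feedback is deterministic.
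\item Suppose $y\in U_u$. The mean loss is $\ell_0+\dep(y)/2+\theta_u\delta$, so $c(y)=\dep(y)/2\ge0$ and $c(u)=0$. Every $z\ge y$ lies in $U_u$ or outside $\cS$. The feedback is therefore a function of the bit $\max\{\omega,\zeta_u\}$, whose mean is $\frac14+\frac34\rho+2\theta_u\delta\in[\frac14,\frac12]$. By \eqref{eq:ber}, we can take $I_u(y)=O(\delta^2)$ and $I_{u'}(y)=0$ for $u'\ne u$.
\item Suppose $y\in\cS\setminus\bigcup_uU_u$. Then $y$ is below some site, by more than $s$ in some coordinate. So $\dep(y)>s/p=2\rho$, and
\[
c(y)=\tfrac12\dep(y)-\tfrac38\rho\ge\tfrac14\dep(y).
\]
The feedback depends on $\zeta_u$ only if some $z\ge y$ lies in $U_u$. In that case $u$ is near $y$, by \eqref{eq:cone}. By \eqref{eq:count} and $\dep(y)>s/p$, there are $O(c(y)s^{1-p})$ such sites. By \eqref{eq:ber}, we can take $I_u(y)=O(\delta^2/s)$ for each of them, and zero for the others.
\end{enumerate}
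The family is therefore hard with $\alpha=O(\delta^2)$ and $\beta=O(\delta^2s^{-p})$. For a small constant $c_1>0$, condition \eqref{eq:budget} follows from
\[
\delta^2T\le c_1s^{1-d-p}\qquad\text{and}\qquad\delta^3T\le c_1s^{1-d}.
\]
Let $\lambda$ attain the maximum in \eqref{eq:k2}, and let $\tau:=T^{-1/\kappa_2}$. Then $\tau^2T\le\tau^{\lambda(1-d-p)}$ and $\tau^3T\le\tau^{\lambda(1-d)}$. Choose $s:=s_\star\tau^\lambda$ and $\delta:=c_2\tau$. For a small constant $c_2>0$, both conditions and $\delta\le\rho/8$ hold. Lemma~\ref{lem:lb} completes the proof.
\end{proof}

\section{Variations of the problem}\label{sec:var}

\noindent\textbf{1. Other context spaces.}
Our proofs use two properties of the context space. The upper bounds need nested partitions into $O(2^{kd})$ cells of diameter at most $2^{-k}$. The lower bounds need $\Omega(s^{-d})$ points at pairwise distance at least $s$, for $s\le1$. They never use that $d$ is an integer. The four regret bounds therefore hold for any metric space with these properties and any real $d\ge0$, with constants that also depend on the space. For example, the metric $\|x-x'\|^\nu$ with $\nu\in(0,1]$ gives the minimax rates for $\nu$-H\"older policies, on replacing $d$ by $d/\nu$.

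\noindent\textbf{2. Censored vectors.}
Let $d=0$, and suppose that round $t$ has a hidden vector $v_t\in[0,1]^p$. Playing $y$ reveals the set $J=\{i:y_i\le v_{t,i}\}$ and the subvector $v_{t,J}$. The loss is $\ell_t(y)=\Psi(y,J,v_{t,J})$, where $\Psi$ is a known function with values in $[0,1]$.

An example is a second-price auction with personalized reserves $y$ \citep{rw16}, in which only the bidders who meet their reserves take part. The highest participant pays the larger of her reserve and the next participating bid. If the reserves are lowered from $z$ to $y$, either the same winner pays at most $\|z-y\|$ less, or a new winner pays at least the old winner's bid. So one minus the revenue satisfies Assumption~\ref{a2}. Such problems escape the lower bound of Theorem~\ref{thm:lb2}.

\begin{theorem}\label{thm:cens}
In this setting, under Assumption~\ref{a2}, there is an algorithm with $R_T=O(3^p\sqrt{pT\log T})$ for every fixed sequence $v_1,\dots,v_T$. The implied constant is absolute.
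\end{theorem}

The proof is in Appendix~\ref{app2}.

\section{Conclusion}

We found the minimax regret under one-sided feedback with vector actions, up to logarithmic factors, for Lipschitz and for semi-Lipschitz losses. In both classes, the algorithms learn the coarse scales from ordinary plays and the fine scales from rare plays that reveal everything. For Lipschitz losses, $\sqrt T$ regret is possible exactly when the context and action dimensions sum to at most three.

Our matching lower bounds with contexts use an adaptive adversary. We have not determined the contextual rates for $p\ge2$ against oblivious adversaries in general, and they may be smaller. Our constants also grow at least exponentially with $p$, and the best joint dependence on $p$ and $T$ remains open.

\appendix

\section{Proofs omitted from Section~\ref{sec:lip}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
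(a) The final weight of $b$ is $\frac1n\exp\big(\eta\sum_t(V_t-h_t(b))\big)$, and it is at most $1$. This gives the first claim. Jensen's inequality gives $V_t\le\av{q_t,h_t}$, and $h_t\ge0$ gives $V_t\ge0$. The remaining bound follows from $\log x\le x-1$ and from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

(b) Let $x:=\eta g/(Q+M\eta)\le\eta g/(Q+\eta g)<1$. Then $e^x\le1/(1-x)\le1+\eta g/Q$, so $\E e^{\eta\widehat g}=1-Q+Qe^x\le1+\eta g$. The other two claims follow from
\[
g-\E\widehat g=\frac{gM\eta}{Q+M\eta},\qquad\E\widehat g^2=\frac{g^2Q}{(Q+M\eta)^2}.
\]

(c) By the tower rule, $\E\exp(\eta\sum_tW_{t,j})\le1$ for each $j$. Jensen's inequality gives
\[
\exp\Big(\eta\,\E\max_j\sum_tW_{t,j}\Big)\le\sum_j\E\exp\Big(\eta\sum_tW_{t,j}\Big)\le n.
\]

(d) The bound $1/\eps$ is immediate. On a chain $z_1<z_2<\cdots$, let $F_i:=\sum_{j\le i}\PP(Z=z_j)$. The contribution of this chain to $\E[1/Q(Z)]$ is at most
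\[
\sum_i\frac{F_i-F_{i-1}}{\eps+(1-\eps)F_i}\le\int_0^1\frac{dF}{\eps+(1-\eps)F}=\frac{\log(1/\eps)}{1-\eps}\le2\log(1/\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
For $k\ge1$, let $a_k(X)$ be the least point of $G_k$ that is at least $f(x)$ for all $x\in X$. Each coordinate of $f$ varies by at most $s_k$ on $X$. Hence, for $x\in X$, every coordinate of $a_k(X)-f(x)$ lies in $[0,2s_k)$. At $k=m$ this is the stated approximation.

Let $X\subseteq X'\in\cX_{k-1}$. Since $G_{k-1}\subseteq G_k$, minimality gives $a_k(X)\le a_{k-1}(X')$. Every coordinate of the difference is a multiple of $s_k$. It is smaller than $2s_{k-1}=4s_k$ when $k\ge2$, and at most $1=2s_1$ when $k=1$. Thus $a_k(X)\in B_k(a_{k-1}(X'))$.
\end{proof}

\section{Details omitted from Section~\ref{sec:var}}\label{app2}

\begin{proof}[Proof of Theorem~\ref{thm:cens}]
For $J\subseteq[p]$, let $\psi_J(y,v_J):=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Psi(y,J',v_{J'})$. Then $|\psi_J|\le2^{|J|}$, and inclusion--exclusion gives
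\[
\ell_t(y)=\sum_{J\subseteq[p]}\ind[y_J\le v_{t,J}]\,\psi_J(y,v_{t,J}).
\]
Let $\eps:=\sqrt{p\log(T+1)/T}$. If $\eps>1/2$, the claim follows from $R_T\le T$. Otherwise, keep an exponential weights distribution $\pi_t$ with rate $\eta:=\eps/3^p$ on the grid of mesh $1/T$. Play from $\pi_t$ with probability $1-\eps$, and play $\zero$ otherwise.

As in the outcome-based estimates of \citet{fps18}, we weight each term by the probability of observing it:
\[
\widehat\ell_t(y):=\sum_J\frac{\ind[y_{t,J}\le v_{t,J}]}{Q_{t,J}}\,\ind[y_J\le v_{t,J}]\,\psi_J(y,v_{t,J}),\qquad
Q_{t,J}:=\eps+(1-\eps)\,\pi_t(\{y:y_J\le v_{t,J}\}).
\]
The learner sees $v_{t,J}$ whenever the corresponding numerator is nonzero, so $\widehat\ell_t$ is computable. It is unbiased, and $|\eta\widehat\ell_t|\le1$ because $\sum_J2^{|J|}=3^p$. The Cauchy--Schwarz inequality with weights $2^{|J|}$ gives
\[
\E_t\langle\pi_t,\widehat\ell_t^{\,2}\rangle\le3^p\sum_J2^{|J|}\,\frac{\pi_t(\{y:y_J\le v_{t,J}\})}{Q_{t,J}}\le2\cdot9^p.
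\]
Apply the first claim of Lemma~\ref{lem:tools}(a), together with $e^{-x}\le1-x+x^2$ for $|x|\le1$. Rounding the comparator down to the grid costs at most $1$ in total, by Assumption~\ref{a2}. Therefore
\[
R_T\le1+\eps T+\frac{p\log(T+1)}\eta+2\eta\,9^pT=O\big(3^p\sqrt{pT\log T}\big).\qedhere
\]
\end{proof}

\end{document}
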